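# Stochastic Data-Driven Predictive Control with Finitely Many Bits of Noise Information: Limits on Steady-State Feedback Performance

Claude

*Autonomous unpublished manuscript*

**Abstract**—Stochastic data-driven predictive control reproduces stochastic MPC when it is given noise-free data and the exact process-noise covariance, about which such data say nothing. We ask how many bits about this covariance are needed for the method's linear feedback law to approach the optimal steady-state quadratic cost, whatever the covariance is. For single-output plants of order $n$, a cost ratio $1+\varepsilon\le2$ takes $\frac n2\log_2(1/\varepsilon)$ bits in the worst case, up to an additive $O(n\log 2n+n\log\log(3/\varepsilon))$. The constants do not depend on the plant's conditioning, its stability, its number of inputs, or the cost weights. With $b\le n-3$ bits, the logarithm of the best worst-case ratio is $n/(b+1)$, up to a factor $O(\log^2n)$. The lower bounds cover all stabilizing, strictly causal, linear time-invariant controllers. With two outputs, we exhibit a stable third-order plant for which no finite number of bits gives a ratio near one.

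## I. Introduction

Data-driven predictive control replaces a parametric model by recorded trajectories. A basic test of such a method is whether it can recover its model-based counterpart. Li, Simpson-Porco and Smith [1] showed that their Stochastic Data-Driven Predictive Control (SDDPC) passes this test: under ideal conditions it generates the same trajectories as Stochastic MPC (SMPC).

One of these conditions is that the offline data are noise-free. Another is that a parameter $\Sigma^\rho$ equals $\mathcal O\Sigma^{\sf w}\mathcal O^{\sf T}$, where $\mathcal O$ is an observability matrix and $\Sigma^{\sf w}$ is the true process-noise covariance. Noise-free data carry no information about $\Sigma^{\sf w}$, so [1] treats $\Sigma^\rho$ in practice as a quantity to be tuned. We ask how far the second condition can be relaxed. If the designer learns only $b$ bits about $\Sigma^{\sf w}$, how close can the resulting feedback come to that of SMPC?

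*Related Work:* Minimax designs of one filter or regulator for uncertain noise statistics go back to [2], [3]. Our Lemma 2 is a version of their least-favorable-noise argument. Banks of Kalman filters originate in [4], and finite controller coverings of compact plant families were studied in [5]. The closest formulation to ours is that of Preiss and Sukhatme [6], who count the controllers needed to come within a given cost ratio on a family of LQR problems with varying dynamics. We apply their notion to output feedback with varying noise. For one-step prediction, the problem is related to the quantization of linear predictors [7].

The exponent $n/2$ is suggested by a parameter count, since the noise spectrum has $n$ shape parameters and the loss from mistuning is locally quadratic [8]. Such perturbation bounds contain plant-dependent constants and degenerate as the filter poles approach the unit circle. Recent statistical lower bounds [9], [10] concern the excess cost caused by finite noisy data, and [11] estimates the noise description from such data. We know of no earlier bound on the size of a near-optimal bank that holds for all covariances and depends only on the order and the accuracy.

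*Contributions:* For every minimal single-output plant, we construct a finite list of values of $\Sigma^\rho$ containing a $(1+\varepsilon)$-optimal choice for each covariance. Its length depends only on $n$ and $\varepsilon$, and we also bound the performance of short lists (Theorem 6). One stable plant of each order, with a small input weight, shows that the power of $\varepsilon$ is optimal and that the short-list exponent is optimal up to logarithms (Theorem 8). The restriction to one output cannot be removed (Theorem 9). All results concern the steady-state cost of the linear feedback law; see Remark 2.

*Organization:* Section II formulates the problem and Section III contains the bounds. Section IV solves a small example exactly, and Section V concludes. The longer proofs are in the appendices.

*Notation:* The open unit disk is $\mathbb D$, and $z$ is the unit delay. An unadorned $\int$ is the average over the unit circle. We write $H^\infty$ for the bounded analytic functions on $\mathbb D$, and $|\cdot|$ for the Euclidean norm. For $\zeta\in\mathbb D$, let $\psi_\zeta(z):=(\zeta-z)/(1-\bar\zeta z)$. The positive constants $a_0,a_1,\dots$ and the constants in $O(\cdot)$ are absolute.

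## II. Problem Statement

As in [1], the plant is a minimal linear time-invariant (LTI) system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t+v_t, \tag{1}$$
with $n\ge1$ states, $m$ inputs and $p$ outputs. The noises are independent, white, zero-mean and Gaussian, with covariances $\Sigma=(\Sigma^{\sf w},\Sigma^{\sf v})$. The matrix $\Sigma^{\sf v}\succ0$ is known. The unknown $\Sigma^{\sf w}\succeq0$ is *admissible* if $(A,\Sigma^{\sf w})$ is stabilizable.

A *controller* is a finite-dimensional, strictly causal LTI map $\kappa:y\mapsto u$ that internally stabilizes (1). Given weights $Q,R\succ0$, define
$$J(\kappa;\Sigma):=\lim_{t\to\infty}\mathbb E\big[\|y_t\|_Q^2+\|u_t\|_R^2\big],\qquad J^*(\Sigma):=\inf_\kappa J(\kappa;\Sigma).$$
Both quantities make sense for all positive semidefinite pairs $\Sigma$, and $J$ is linear in $\Sigma$.

### A. The Benchmark: The Feedback Law of Stochastic MPC

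Between optimizations, the SMPC of [1] applies $u_t=\bar u_t-K(\hat x_t^--\bar x_t)$. Here $(\bar u,\bar x)$ is a nominal trajectory, $K$ is the LQR gain, and $\hat x_t^-$ is the steady-state Kalman prediction. Deviations from the nominal trajectory are thus regulated by the strictly causal LQG controller $\kappa_\Sigma$. It is standard that $\kappa_\Sigma$ attains $J^*(\Sigma)$, is unchanged when $\Sigma$ is scaled, and has gains that are continuous on positive definite pairs.

Let $\mathcal O=\mathrm{col}(C,\dots,CA^{L-1})$ have full column rank. Suppose the offline data are noise-free and persistently exciting of order $L+n+1$, so that they determine the plant up to state coordinates. A *tuning* is a matrix $\Sigma^\rho=\mathcal O\hat\Sigma^{\sf w}\mathcal O^{\sf T}$ with $\hat\Sigma^{\sf w}\succ0$. By [1, Thm. 9], SDDPC with this tuning and matched initialization produces the same trajectory as SMPC designed for $\hat\Sigma^{\sf w}$, for every noise realization. We therefore identify the tuning with the controller $\kappa_{(\hat\Sigma^{\sf w},\Sigma^{\sf v})}$.

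### B. The Objective: Near-Equivalence from Finite Information

A *bank* is a finite set $\mathcal B$ of controllers, which may depend on everything except $\Sigma^{\sf w}$. Its *ratio* is
$$\sup_{\Sigma^{\sf w}\text{ admissible}}\ \min_{\kappa\in\mathcal B}\ \frac{J(\kappa;\Sigma)}{J^*(\Sigma)}.$$
A deterministic design procedure that receives $b$ bits about $\Sigma^{\sf w}$ defines a bank of at most $2^b$ controllers, and conversely. We seek the trade-off between size and ratio.

**Remark 1 (Pathwise Meaning).** The achievable closed-loop maps form an affine set, in which LQG is a point of least norm. Hence, if $(u^*,y^*)$ is the LQG trajectory under the same noise,
$$J(\kappa;\Sigma)-J^*(\Sigma)=\lim_{t\to\infty}\mathbb E\big[\|y_t-y^*_t\|_Q^2+\|u_t-u^*_t\|_R^2\big].$$
A ratio $1+\varepsilon$ thus means that the two trajectories agree up to relative mean-square error $\varepsilon$. ∎

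**Remark 2 (Scope).** The value $J^*$ is the long-horizon limit of the variance term in the expected stage cost of [1]. We do not analyze active chance constraints, the re-initialization between optimizations, or controllers that adapt online. The bits are supplied by a source that knows $\Sigma^{\sf w}$. ∎

## III. Size and Performance of a Bank of Tunings

We assume $p=1$ until Theorem 9. We first show that the plant affects the nonlinear part of $J^*$ through a space of dimension at most $n+1$. This yields a test for when many covariances can share one tuning. We then count how many such groups are needed.

### A. Spectral Form of the Cost

Define
$$\alpha(z):=\det(I-zA),\qquad h(z):=C\,\mathrm{adj}(I-zA),\qquad \beta:=\alpha D+zhB.$$
Then $\alpha y=\beta u+\alpha v+zhw$, and the noise term has spectrum
$$\phi_\Sigma:=\Sigma^{\sf v}|\alpha|^2+h\Sigma^{\sf w}h^*. \tag{2}$$
By observability, the entries of $h$ are a basis of the real polynomials of degree less than $n$. By the Fejér–Riesz theorem, the last term of (2) therefore ranges over all nonnegative cosine polynomials of degree less than $n$.

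Let $\mathcal P$ be the cone of positive semidefinite pairs $\Sigma$, and $\mathcal P^\circ$ its interior. A bank has ratio at most $r$ if and only if
$$\min_{\kappa\in\mathcal B}J(\kappa;\Sigma)\le rJ^*(\Sigma) \tag{3}$$
holds on $\mathcal P^\circ$, or equivalently on $\mathcal P$. Indeed, every interior pair is a multiple of an admissible pair with the given $\Sigma^{\sf v}$. Moreover, both sides of (3) are continuous along $\Sigma+\tau(I,1)$ as $\tau\downarrow0$.

By the coprime-factor parameterization [12], controllers correspond to real rational pairs $(Y,U)$ without poles in $\overline{\mathbb D}$ that satisfy $\alpha Y-\beta U=1$ and $U(0)=0$. The correspondence is $\kappa=U/Y$, and
$$J(\kappa;\Sigma)=\int\big(Q|Y|^2+U^*RU\big)\phi_\Sigma. \tag{4}$$

Let $\mathcal F$ be the set of real polynomials
$$c(z)=c(0)\prod_{l=1}^n(1-\bar\lambda_lz),\qquad c(0)>0,\quad\lambda_l\in\mathbb D.$$
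We call the $\lambda_l$ the *modes* of $c$. For $\Sigma\in\mathcal P^\circ$, write $\phi_\Sigma=|c_\Sigma|^2$ with $c_\Sigma\in\mathcal F$. Likewise, define $d\in\mathcal F$ and $\Theta$ by
$$|d|^2=|\alpha|^2/Q+\beta R^{-1}\beta^*,\qquad \Theta(z):=z^{n+1}d(1/z)/d(z).$$
Then $\Theta$ is a Blaschke product. Its zeros $\zeta_0,\dots,\zeta_n\in\mathbb D$ are closed under conjugation, and we call them the *nodes*. In control terms, the modes of $c_\Sigma$ are the Kalman filter poles, and the nodes are the LQR poles together with the origin.

**Lemma 1 (Cost Representation).** *There is a seminorm $\|\cdot\|_\ell$ on $H^\infty$, induced by a semi-inner product, with the following properties.*

*(a) $J^*(\Sigma)=\int\phi_\Sigma/|d|^2+\|c_\Sigma\|_\ell^2$ for $\Sigma\in\mathcal P^\circ$.*

*(b) $\|\Theta f\|_\ell=0$ for all $f\in H^\infty$.*

*(c) If a matrix $(g_{ij})$ of $H^\infty$ functions has operator norm at most $\gamma$ on the circle, then $\sum_i\|\sum_jg_{ij}f_j\|_\ell^2\le\gamma^2\sum_j\|f_j\|_\ell^2$.*

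*Proof.* See Appendix A. ∎

### B. Covariances That Can Share a Tuning

**Lemma 2 (Least Favorable Noise).** *Let $\mathcal S\subseteq\mathcal P^\circ$ be nonempty and closed under positive scaling. Suppose that $J^*(\sum_i\Sigma_i)\le r\sum_iJ^*(\Sigma_i)$ for every finite family in $\mathcal S$. Then, for each $\gamma>0$, some tuning $\kappa$ satisfies $J(\kappa;\Sigma)\le(1+\gamma)rJ^*(\Sigma)$ on $\mathcal S$.*

*Proof.* See Appendix B. ∎

To verify this hypothesis, define the *view* of $c\in\mathcal F$ from $\zeta\in\mathbb D$ as
$$c^\zeta(z):=(1-\bar\zeta z)^n\,\frac{c(\psi_\zeta(z))}{c(\zeta)}=\prod_{l=1}^n\big(1-\overline{\psi_\zeta(\lambda_l)}\,z\big). \tag{5}$$
A set $\mathcal C\subseteq\mathcal F$ has *spread at most $s$ at $\zeta$* if some $g\in H^\infty$ with $g(0)=1$ satisfies
$$\int|c^\zeta g|^2\le s\qquad\text{for all }c\in\mathcal C.$$
In other words, one prediction-error filter is within a factor $s$ of optimal for all the views.

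**Proposition 3 (From Prediction to Control).** *Let $\mathcal C\subseteq\mathcal F$. In each case below, one tuning $\kappa$ satisfies $J(\kappa;\Sigma)\le rJ^*(\Sigma)$ for all $\Sigma\in\mathcal P^\circ$ with $c_\Sigma\in\mathcal C$.*

*(a) The spread is at most $1+\varepsilon/(3n+3)$ at every node, where $0<\varepsilon\le1$, and $r=1+\varepsilon$.*

*(b) The spread is at most $s$ at every $\zeta$ with $|\Theta(\zeta)|\le\frac12$, where $s\ge4$, and $r=a_0s^3$.*

*Proof.* See Appendix C. ∎

The proposition requires no separation of the nodes from each other or from the unit circle. This is why no condition number appears below.

### C. Upper Bounds

**Lemma 4 (Fine Cover).** *For $0<\varepsilon\le1$, the set $\mathcal F$ is a union of at most $\big(a_1n^8\varepsilon^{-1}\log(2/\varepsilon)\big)^{n/2}$ sets that satisfy the hypothesis of Proposition 3(a).*

*Proof.* See Appendix D. ∎

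**Lemma 5 (Coarse Cover).** *Let $M:=32(n+1)^4$ and $k\in\{1,\dots,n\}$. Then $\mathcal F$ is a union of at most $M^{k-1}$ sets that satisfy the hypothesis of Proposition 3(b) with $s=(2k)^{14n/k}$.*

*Proof.* See Appendix E. ∎

**Theorem 6 (Plant-Independent Bank Size).** *Consider any minimal single-output plant of order $n$, with any number of inputs and any $Q,R,\Sigma^{\sf v}\succ0$.*

*(a) For $0<\varepsilon\le1$, there is a bank of tunings with ratio at most $1+\varepsilon$ and size at most*
$$\big(a_1n^8\,\varepsilon^{-1}\log(2/\varepsilon)\big)^{n/2}.$$

*(b) For each integer $0\le b\le n$, there is a bank of at most $2^b$ tunings with ratio at most*
$$\exp\Big(\frac{a_2\,n\log^2(2n)}{b+1}\Big).$$

*Proof.* For (a), Proposition 3(a) assigns a tuning to each set in Lemma 4, and (3) follows on $\mathcal P^\circ$. For (b), take $k:=1+\lfloor b/\log_2M\rfloor$. Then $k\le n$, $M^{k-1}\le2^b$ and $k\ge(b+1)/(2\log_2M)$. Lemma 5 and Proposition 3(b) give the ratio $a_0(2k)^{42n/k}$, which has the stated form. ∎

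### D. Lower Bounds

The lower bounds use many spectra that are far apart on a logarithmic scale. For a positive spectrum $\phi$, let $\tilde\phi:=\phi/\exp\int\log\phi$.

**Lemma 7 (Separated Spectra).** *For $k\ge1$ and $\delta>0$, there is a finite family of at least $\frac12(6100\,\delta)^{-k}$ functions $\phi=1+\sum_{j=1}^kx_j\cos j\theta$, with $x_k>0$ and $|\phi-1|\le\frac18$, whose distinct members satisfy $\int|\log\tilde\phi-\log\tilde\phi'|\ge\delta$.*

*Proof.* See Appendix F. ∎

**Theorem 8 (Necessary Bank Size).** *Let (1) be a minimal realization of the stable plant $y_t+\frac12y_{t-n}=u_t$, with $Q=\Sigma^{\sf v}=1$.*

*(a) Let $0<\varepsilon\le1$. For all sufficiently small $R>0$, every bank of controllers with ratio at most $1+\varepsilon$ has at least $2^{-16n}\varepsilon^{-n/2}$ members.*

*(b) Let $0\le b\le n-3$ be an integer. For all sufficiently small $R>0$, every bank of at most $2^b$ controllers has ratio at least $\exp\big(a_3n/(b+1)\big)$.*

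*Proof.* See Appendix G. ∎

By Theorems 6 and 8, the number of bits needed for ratio $1+\varepsilon$, in the worst case over single-output plants of order $n$ and their weights, lies between
$$\frac n2\log_2\frac1\varepsilon-16n\qquad\text{and}\qquad\frac n2\log_2\frac1\varepsilon+\frac n2\log_2\log\frac2\varepsilon+O(n\log2n).$$
For any fixed ratio greater than one, it grows at least linearly in $n$ and at most like $n\log n$. In particular, a grid search over $\Sigma^\rho$ needs exponentially many grid points to guarantee a fixed ratio.

The situation changes with a second output.

**Theorem 9 (Two Outputs).** *Consider the stable minimal plant*
$$A=\begin{bmatrix}0&1&0\\0&0&0\\0&0&0\end{bmatrix},\quad B=\begin{bmatrix}0&0&0\\0&1&0\\0&0&1\end{bmatrix},\quad C=\begin{bmatrix}1&0&0\\0&0&1\end{bmatrix},\quad D=\begin{bmatrix}1&0&0\\0&0&0\end{bmatrix},$$
*with $Q=\Sigma^{\sf v}=I_2$ and $R=\varrho I_3$, $\varrho>0$. Every bank of controllers, of any finite size, has ratio at least $1/(2\varrho)$.*

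*Proof.* See Appendix H. ∎

## IV. An Exactly Solvable Case Study

Consider $y_t=u_t+\frac12u_{t-2}$ with $Q=1$. For this illustration only, take the minimum-variance weight $R=0$. Here $\alpha=1$, so the spectra (2) are the positive multiples of $|1+\lambda z|^2$ with $|\lambda|<1$. There is only one shape parameter, which makes this plant easier than the worst one of order two.

The tuning for $\hat\lambda$ has $Y=1/(1+\hat\lambda z)$. By (4), its cost ratio at $\lambda$ is
$$1+\frac{(\lambda-\hat\lambda)^2}{1-\hat\lambda^2}.$$
Write the target ratio as $\sec^2\gamma$. Put $\hat\lambda=\cos\theta$ and $\lambda\cos\gamma=\cos\vartheta$, so that $\gamma<\vartheta<\pi-\gamma$. The target is met exactly when
$$\cos(\theta+\gamma)\le\cos\vartheta\le\cos(\theta-\gamma).$$
One tuning thus covers an interval of $\vartheta$ of length at most $2\gamma$. The best ratio with $S$ tunings is therefore $\sec^2\frac{\pi}{2S+2}$, attained by $\hat\lambda_j=\cos\frac{j\pi}{S+1}$ for $j=1,\dots,S$.

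**Table I.** Best ratio with $2^b$ tunings

| Bits $b$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Ratio | 2 | 1.333 | 1.106 | 1.031 | 1.009 |

## V. Conclusions

For single-output plants, the exact covariance required in [1] can be replaced by a finite description, at the price of a relative error $\varepsilon$ in the steady-state feedback cost. The required length is bounded in terms of $n$ and $\varepsilon$ alone, and its worst-case leading term as $\varepsilon\to0$ is $\frac n2\log_2(1/\varepsilon)$. With two outputs, no such replacement exists in general. We have not closed the logarithmic gaps between Theorems 6 and 8, and we do not give an efficient algorithm for computing the tunings.

## Appendix A. Proof of Lemma 1

Put $\ell:=[Q^{-1/2}\alpha,\,-z\beta R^{-1/2}]$. This polynomial row has degree at most $n+1$, and $\ell\ell^*=|d|^2$ on the circle. In terms of $G=\mathrm{col}(Q^{1/2}Y,R^{1/2}U/z)$, controllers are the real rational $H^\infty$ solutions of $\ell G=1$. Fix one such solution $G_0$.

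Since $c_\Sigma$ is invertible in $H^\infty$, (4) gives
$$J^*(\Sigma)=\inf\Big\{\int|G|^2:\ \ell G=c_\Sigma\Big\} \tag{6}$$
over real rational $H^\infty$ columns. The infimum is the same over all $H^\infty$ columns. To see this, average $G(z)$ with $\overline{G(\bar z)}$, approximate the result in $L^2$ by real polynomials $G'$, and use $G'+G_0(c_\Sigma-\ell G')$.

On the circle, $\Pi:=I-\ell^*\ell/|d|^2$ is an orthogonal projection. Define
$$\|f\|_\ell^2:=\inf\Big\{\int|\Pi G|^2:\ G\in(H^\infty)^{m+1},\ \ell G=f\Big\}.$$
This is the squared $L^2$ distance from $\Pi G_0f$ to a fixed subspace, so it comes from a semi-inner product.

Part (a) follows from (6) and the identity $|G|^2=|\ell G|^2/|d|^2+|\Pi G|^2$. For (b), the column $G=z^{n+1}\ell(1/z)^{\sf T}f/d^2$ lies in $H^\infty$ and satisfies $\ell G=\Theta f$ and $\Pi G=0$.

For (c), let $\ell G_j=f_j$. The columns $G_i':=\sum_jg_{ij}G_j$ satisfy $\ell G'_i=\sum_jg_{ij}f_j$, and $\sum_i|\Pi G_i'|^2\le\gamma^2\sum_j|\Pi G_j|^2$ pointwise. Integrate and take infima. ∎

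## Appendix B. Proof of Lemma 2

Let $\mathcal H$ be the closed convex hull of $\{\Sigma\in\mathcal S:J^*(\Sigma)=1\}$. The linear function $\int\phi_\Sigma/|d|^2$ is positive on $\mathcal P\setminus\{0\}$, and it is at most one on $\mathcal H$ by Lemma 1(a). Hence $\mathcal H$ is compact.

Fix $\Sigma_0\in\mathcal S$ with $J^*(\Sigma_0)=1$. The function $J^*(\Sigma+\gamma\Sigma_0)$ is continuous on $\mathcal H$, because its argument lies in $\mathcal P^\circ$. By hypothesis it is at most $(1+\gamma)r$. Let $\Sigma_*$ maximize it, and put $\hat\Sigma:=\Sigma_*+\gamma\Sigma_0$.

For $\Sigma\in\mathcal H$ and $0<\tau\le1$, let $\Sigma_\tau:=\hat\Sigma+\tau(\Sigma-\Sigma_*)$. Then
$$J(\kappa_{\Sigma_\tau};\Sigma_\tau)=J^*(\Sigma_\tau)\le J^*(\hat\Sigma)\le J(\kappa_{\Sigma_\tau};\hat\Sigma).$$
By linearity, $J(\kappa_{\Sigma_\tau};\Sigma)\le J(\kappa_{\Sigma_\tau};\Sigma_*)$. Letting $\tau\downarrow0$ gives
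$$J(\kappa_{\hat\Sigma};\Sigma)\le J(\kappa_{\hat\Sigma};\Sigma_*)\le J^*(\hat\Sigma)\le(1+\gamma)r.$$
Homogeneity gives the bound on $\mathcal S$. Scaling $\hat\Sigma$ to have the given sensor variance shows that $\kappa_{\hat\Sigma}$ is a tuning. ∎

## Appendix C. Proof of Proposition 3

Views do not change under scaling, so we may assume that $\mathcal C$ is closed under positive scaling. Take finitely many $\Sigma_i\in\mathcal P^\circ$ with spectral factors $c_i\in\mathcal C$. Let $c$ be the spectral factor for $\sum_i\Sigma_i$. The first term in Lemma 1(a) is linear in $\Sigma$. By Lemma 2, it therefore suffices to prove
$$\|c\|_\ell^2\le r'\sum_i\|c_i\|_\ell^2 \tag{7}$$
for some $r'\in[1,r)$ independent of the family.

Put $f_i:=c_i/c$. Then $\sum_i|f_i|^2$ equals one on the circle and is at most one in $\mathbb D$. By (5), on the circle,
$$|c^\zeta|^2=\sum_i|f_i(\zeta)|^2\,|c_i^\zeta|^2.$$
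Suppose the spread at $\zeta$ is at most $s$, with associated function $g$. Multiply this identity by $|g|^2$ and integrate. Since $\int|c^\zeta g|^2\ge|c^\zeta(0)g(0)|^2=1$, we obtain
$$\sum_i|f_i(\zeta)|^2\ge1/s. \tag{8}$$

**Case (a).** Let $\mathcal X$ be the quotient of $H^\infty$ by the null space of $\|\cdot\|_\ell$. By Lemma 1(b), it is a Hilbert space of dimension at most $n+1$. By Lemma 1(c), multiplication by $f\in H^\infty$ induces an operator $T_f$ on $\mathcal X$.

Since $T_\Theta=0$, every eigenvalue of $T_z$ is a node. Each $f$ agrees with a polynomial modulo $\Theta H^\infty$. Hence, in an orthonormal basis that triangularizes $T_z$, the operator $T_f$ is triangular, and its diagonal entries are the values of $f$ at those eigenvalues.

Let $E:=\sum_iT_{f_i}^*T_{f_i}$. Lemma 1(c) gives $I-E\succeq0$. The squared Frobenius norm of a matrix is at least that of its diagonal, so (8) gives
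$$\mathrm{tr}(I-E)\le(n+1)(1-1/s)\le\varepsilon/3.$$
Thus $E\succeq(1-\varepsilon/3)I$. Evaluating this quadratic form at $c$ proves (7) with $r'=(1-\varepsilon/3)^{-1}<1+\varepsilon$.

**Case (b).** We use Carleson's corona theorem in the following quantitative form [13]. If finitely many $F_i\in H^\infty$ satisfy $\delta^2\le\sum_i|F_i|^2\le1$ on $\mathbb D$, with $0<\delta^2\le1/e$, then there are $g_i\in H^\infty$ such that
$$\sum_ig_iF_i=1,\qquad \Big(\sum_i|g_i|^2\Big)^{1/2}=O(\delta^{-2}\log\delta^{-2}).$$
The constant does not depend on the number of functions.

By (8) and $s\ge4$, the functions $f_i/\sqrt2$ together with $\Theta/\sqrt2$ satisfy the hypothesis with $\delta^2=1/(2s)$. Hence $1=g_0\Theta+\sum_ig_if_i$ with $\sum_i|g_i|^2=O(s^3)$. Multiplying by $c$ gives $c=\Theta g_0c+\sum_ig_ic_i$. Lemma 1(b) and (c) now give (7) with $r'=O(s^3)$. ∎

## Appendix D. Proof of Lemma 4

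We use two elementary facts here and in Appendix E. First,
$$|1-w|\le(1+\tau)\,|1-(1-\tau)w|\qquad(|w|\le1,\ 0<\tau\le1), \tag{9}$$
because $(1-w)/(1-(1-\tau)w)$ maps $\mathbb D$ onto the disk with diameter $[0,2/(2-\tau)]$.

Second, let $\omega_\lambda$ be harmonic measure, with density $(1-|\lambda|^2)/|\xi-\lambda|^2$ relative to normalized arc length. The map $\psi_\zeta$ carries $\omega_\lambda$ to $\omega_{\psi_\zeta(\lambda)}$. In particular, it maps an arc $I$ to an arc of length $2\pi\omega_\zeta(I)$. We write $\omega:=\sum_j\omega_{\zeta_j}$, which has mass $n+1$.

Set $\eta:=\varepsilon/(2000n^5)$. Call $\Lambda\subseteq\mathbb D$ *small* if, for every node $\zeta$, there is $\mu_0\in\overline{\mathbb D}$ such that
$$|\mu-\mu_0|^2\le\eta\,(1-|\mu_0|+\eta)\qquad\text{for all }\mu\in\psi_\zeta(\Lambda). \tag{10}$$

**Claim 4.1.** *Let $\Lambda_1,\dots,\Lambda_n$ be small. The set of $c\in\mathcal F$ with modes $\lambda_l\in\Lambda_l$ has spread at most $1+\varepsilon/(3n+3)$ at every node.*

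*Proof.* Fix a node and an index $l$, and take $\mu,\mu_0$ as in (10). Put
$$\tau:=n^2\eta\le\tfrac1{2n},\qquad\mu_1:=(1-\tau)\mu_0,\qquad\delta:=1-|\mu_1|.$$
Then $\delta\ge\max(\tau,1-|\mu_0|)$, so $|\mu-\mu_0|^2\le2\eta\delta\le2\delta^2/n^2$.

Let $F_l:=(1-\bar\mu z)/(1-\bar\mu_1z)$. By (9) and $|1-\bar\mu_1z|\ge\delta$, we have $|F_l|\le1+\tau+\sqrt2/n\le1+2/n$ on the circle. Also,
$$\int|F_l-1|^2=\frac{|\mu-\mu_1|^2}{1-|\mu_1|^2}\le\frac{4\eta\delta+2\tau^2}{\delta}\le6n^2\eta.$$

Let $g$ be the reciprocal of the product of the $n$ denominators. It does not depend on $c$, and $c^\zeta g=\prod_lF_l$. Telescoping the product gives $\|c^\zeta g-1\|_{L^2}\le e^2n\sqrt{6n^2\eta}$. Since $c^\zeta g-1$ vanishes at the origin,
$$\int|c^\zeta g|^2\le1+6e^4n^4\eta\le1+\frac{\varepsilon}{6n}\le1+\frac\varepsilon{3n+3}.\qquad\blacklozenge$$

**Claim 4.2.** *The disk $\mathbb D$ is a union of $O(n^2\eta^{-1}\log(1/\eta))$ small sets.*

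*Proof.* Let $V(\lambda):=\max_j(1-|\psi_{\zeta_j}(\lambda)|)$ and $t_0:=\eta/(9n+9)$.

*Points with $V>t_0$.* For each $t\in\{1,\frac12,\frac14,\dots\}$ with $t>t_0$, put $\rho_t:=\frac14\min(1,\sqrt{\eta/t})$. In the layer $\{t/2<V\le t\}$, choose a maximal $\rho_t$-separated set for the distance $|\psi_\lambda(\lambda')|$, which every $\psi_\zeta$ preserves. The balls of radius $\rho_t$ about the chosen points cover the layer.

Each ball is small. Indeed, view it from any node, and let $\mu_0$ be the image of its center. Then
$$|\mu-\mu_0|\le\rho_t|1-\bar\mu_0\mu|\le\rho_t\big(1-|\mu_0|^2+|\mu-\mu_0|\big).$$
So $|\mu-\mu_0|\le4\rho_t(1-|\mu_0|)$, and (10) follows from $1-|\mu_0|\le t$.

To count the centers, assign each to a node attaining $V$. The images of the centers assigned to one node lie in the annulus $t/2<1-|\mu|\le t$, at Euclidean distances at least $\rho_tt/2$ from each other. Comparing areas, there are $O(1/(\rho_t^2t))=O(1/t+1/\eta)$ of them. Summing over nodes and layers gives the stated count.

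*Points with $V\le t_0$.* The part of the circle within distance $y$ of any point has normalized length at most $y$. Hence
$$\omega_\mu\{|\xi-\mu|>x\}\le(1-|\mu|^2)\int_x^\infty2y^{-2}\,dy\le\frac{4(1-|\mu|)}{x}.$$
For each node, the set of $\xi$ with $|\psi_{\zeta_j}(\xi)-\psi_{\zeta_j}(\lambda)|>\eta/2$ therefore has $\omega_\lambda$-measure at most $8t_0/\eta<1/(n+1)$. So some point $\xi(\lambda)$ of the circle avoids all these sets.

Cut the circle into $O(n/\eta)$ arcs of $\omega$-measure at most $\eta/(4\pi)$. Their images under every $\psi_{\zeta_j}$ have length at most $\eta/2$. The points $\lambda$ whose $\xi(\lambda)$ lies in a given arc then satisfy (10), with $\mu_0$ the image of an endpoint of that arc. ⧫

**Claim 4.3.** *The interval $(-1,1)$ is a union of $O(n\eta^{-1/2})$ small sets.*

*Proof.* Measure curves by the weighted length $\int(1-|\mu|+\eta)^{-1/2}|d\mu|$. Along a curve of weighted length at most $\sqrt\eta/2$, the quantity $(1-|\mu|+\eta)^{1/2}$ changes by at most $\sqrt\eta/4$. If the curve passes through $\mu_0$, its Euclidean length is thus at most $\frac58\sqrt{\eta(1-|\mu_0|+\eta)}$, so it satisfies (10).

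The curve $\psi_\zeta((-1,1))$ is a geodesic for the hyperbolic metric $d\sigma=|d\mu|/(1-|\mu|^2)$. Measure $\sigma$ from its point nearest the origin. Then $1-|\mu|^2\le\mathrm{sech}^2\sigma$, so the weighted length is at most $\sqrt2\int_{\mathbb R}\mathrm{sech}\,\sigma\,d\sigma<5$. Sum the weighted length elements over the nodes, and cut $(-1,1)$ into pieces of total length at most $\sqrt\eta/2$. ⧫

We finish by counting. Choose $M_0=O(n^2\eta^{-1}\log(1/\eta))$ so that Claims 4.2 and 4.3 use at most $M_0$ and $\sqrt{M_0}$ sets, respectively. The conjugate of a small set is small, because the nodes are closed under conjugation.

For $c\in\mathcal F$, record the number of nonreal conjugate pairs of modes, one small set for each pair, and one small interval for each real mode. There are at most $(n+1)M_0^{n/2}$ records, and Claim 4.1 applies to each. Substituting the value of $\eta$ proves the lemma. ∎

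## Appendix E. Proof of Lemma 5

Cut the circle into $M$ grid arcs of equal $\omega$-measure. For $c\in\mathcal F$, let $\nu_c:=\sum_l\omega_{\lambda_l}$. Choose points $\xi_0=1,\xi_1,\dots,\xi_{k-1}$ in counterclockwise order that cut the circle into arcs of $\nu_c$-measure $n/k$. Classify $c$ by the grid arcs containing $\xi_1,\dots,\xi_{k-1}$. There are at most $M^{k-1}$ classes.

Let $|\Theta(\zeta)|=\prod_j|\psi_{\zeta_j}(\zeta)|\le\frac12$. Then some node has $|\psi_{\zeta_j}(\zeta)|\le1-1/(2n+2)$, and Harnack's inequality gives $\omega_\zeta\le4(n+1)\omega$. Hence $\psi_\zeta$ maps each grid arc to an arc of length at most $8\pi(n+1)^2/M\le1/k^2$.

Fix $w$ with $|w|=1-1/k$, and let $\chi(\xi):=\log|1-\overline{\psi_\zeta(\xi)}\,w|$. This function is harmonic near $\overline{\mathbb D}$, so (5) gives $\log|c^\zeta(w)|=\int\chi\,d\nu_c$. Its total variation around the circle is $2\log(2k-1)$. Therefore
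$$\Big|\log|c^\zeta(w)|-\frac nk\sum_{l=0}^{k-1}\chi(\xi_l)\Big|\le\frac{2n}k\log2k.$$
On a grid arc, $\chi$ varies by at most $k\cdot k^{-2}=1/k$. So, for $c$ and a fixed member $c_0$ of its class,
$$\log|c^\zeta(w)/c_0^\zeta(w)|\le\frac nk(4\log2k+1).$$

Take $g(z):=1/c_0^\zeta((1-1/k)z)$. By (9), $|c^\zeta(z)|\le e^{n/k}|c^\zeta((1-1/k)z)|$ on the circle. Thus
$$\log|c^\zeta g|\le\frac nk(4\log2k+2)\le\frac{7n}k\log2k,$$
and the spread at $\zeta$ is at most $(2k)^{14n/k}$. ∎

## Appendix F. Proof of Lemma 7

We use a volume argument of the kind introduced by Kashin [14]. Identify $x\in\mathbb R^k$ with $\sum_{j=1}^kx_j\cos j\theta$. Let $\mathsf B_\infty$ and $\mathsf B_1$ be the unit balls of the $L^\infty$ and $L^1$ norms.

Let $F\ge0$ be the Fejér kernel of degree $k$, and put $\theta_l:=\pi(l+\frac12)/(k+1)$ for $l=0,\dots,k$. For $\tau\in[-1,1]^{k+1}$, the function
$$\frac1{2k+2}\sum_l\tau_l\big(F(\theta-\theta_l)+F(\theta+\theta_l)\big)$$
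is bounded by one. After its mean is removed, it lies in $2\mathsf B_\infty$ and has coefficients
$$x_j=\Big(1-\frac j{k+1}\Big)\sqrt{\frac2{k+1}}\;\langle\tau,o_j\rangle,\qquad o_j:=\sqrt{\frac2{k+1}}\,(\cos j\theta_l)_{l=0}^k.$$
The vectors $o_1,\dots,o_k$ are orthonormal, and every hyperplane projection of the cube has volume at least $2^k$. Hence
$$\mathrm{vol}\,\mathsf B_\infty\ge\Big(\frac2{k+1}\Big)^{k/2}\frac{k!}{(k+1)^k}\ge(e\sqrt k)^{-k}.$$

By Hölder's inequality, $\mathsf B_1\subseteq2\mathsf B_\infty^\circ$, where $\circ$ denotes the polar body. The Blaschke–Santaló inequality [15] says that the product of the volumes of a symmetric convex body and its polar is at most the squared volume of the Euclidean unit ball. That squared volume is at most $(2\pi e/k)^k$. Consequently,
$$\mathrm{vol}\,\mathsf B_\infty/\mathrm{vol}\,\mathsf B_1\ge(4\pi e^3)^{-k}.$$
A maximal subset of $\frac18\mathsf B_\infty\cap\{x_k>0\}$ that is $3\delta$-separated in $L^1$ therefore has at least $\frac12(96\pi e^3\delta)^{-k}\ge\frac12(6100\,\delta)^{-k}$ points.

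Let $\phi,\phi'$ correspond to two of these points, and put $\gamma:=\exp\int\log(\phi/\phi')\le\frac97$. Both $\phi$ and $\gamma\phi'$ are at most $\frac32$. Since $\int\phi=\int\phi'=1$, we also have $|1-\gamma|\le\int|\phi-\gamma\phi'|$. Thus
$$3\delta\le\int|\phi-\phi'|\le2\int|\phi-\gamma\phi'|\le3\int|\log\tilde\phi-\log\tilde\phi'|.\qquad∎$$

## Appendix G. Proof of Theorem 8

Here $\alpha=1+z^n/2$ and $\beta=1$. By (4), costs depend on $\Sigma$ only through its spectrum, so we write $J^*(\phi)$.

Let $\phi=|c|^2$, with $c\in\mathcal F$, be a spectrum of the form (2). Every controller has $Y(0)=1$, so
$$J^*(\phi)\ge c(0)^2=\exp\int\log\phi. \tag{11}$$
If $c(0)=1$, the pair $Y=1/c$, $U=\alpha/c-1$ gives $J^*(\phi)\le1+R\int|\alpha-c|^2$.

Now fix a finite family of positive spectra of the form (2), each with $\int\log\phi=0$, whose logarithms are $\Delta$-separated in $L^1$. Suppose one controller has cost ratio at most $r$ at two members $\phi,\phi'$. By linearity,
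$$J^*(\phi+\phi')\le2r(1+o(1))\qquad\text{as }R\downarrow0.$$
On the other hand, (11) and Jensen's inequality give
$$J^*(\phi+\phi')\ge2\exp\int\log\cosh\Big(\tfrac12\log\frac\phi{\phi'}\Big)\ge2\cosh(\Delta/2).$$
By (3) and the pigeonhole principle, every bank smaller than the family therefore has ratio at least
$$\cosh(\Delta/2)/(1+o(1)), \tag{12}$$
where the $o(1)$ term does not depend on the bank.

**Part (a).** Apply Lemma 7 with $k=n$ and $\delta=3\sqrt\varepsilon$. We have $|\alpha|^2=\frac54+\cos n\theta$ and $0<x_n\le\frac14$. So $\phi-x_n|\alpha|^2$ is positive and has degree less than $n$, and every $\tilde\phi$ has the form (2). The family has at least $2^{-16n}\varepsilon^{-n/2}$ members. Since $\cosh(\delta/2)\ge1+\frac98\varepsilon$, the bound (12) exceeds $1+\varepsilon$ for small $R$.

**Part (b).** Apply Lemma 7 with $k=b+2$ and $\delta=1/12200$, which gives more than $2^b$ functions. Let
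$$q:=\lfloor(n-1)/k\rfloor\ge\frac n{6(b+1)}.$$
The powers $\tilde\phi^{\,q}$ have degree less than $n$, so they have the form (2) with $\Sigma\in\mathcal P$. Their logarithms are $q\delta$-separated. Since $\cosh(q\delta/2)\ge\cosh^q(\delta/2)$, the bound (12) is at least $\cosh^{q/2}(\delta/2)$ for small $R$. This proves (b) with $a_3=\frac1{12}\log\cosh(\delta/2)$. ∎

## Appendix H. Proof of Theorem 9

Let a bank have $S$ members and finite ratio $r$. For $0<\eta<1$ and $W>0$, consider the admissible covariances
$$\Sigma_j^{\sf w}:=W\,\mathrm{col}(0,1,\eta^j)\,\mathrm{col}(0,1,\eta^j)^{\sf T},\qquad j=1,\dots,S+1,$$
and let $\Sigma_j:=(\Sigma_j^{\sf w},I_2)$. Since $w_{1,t}=0$, the outputs are
$$y_{1,t}=w_{2,t-2}+u_{2,t-2}+u_{1,t}+v_{1,t},\qquad y_{2,t}=w_{3,t-1}+u_{3,t-1}+v_{2,t}.$$

Under $\Sigma_j$, the controller $u_{1,t}=-\eta^{-j}y_{2,t-1}$, $u_2=u_3=0$ is stabilizing and cancels $w_2$ in $y_1$. Hence
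$$J^*(\Sigma_j)\le(\eta^2+\varrho)W+2+(1+\varrho)\eta^{-2j}. \tag{13}$$

Some member $\kappa$ of the bank is best for two indices $i<j$. Run it under the noise $\Sigma_i+\Sigma_j$. The inputs up to time $t$ depend on $w_{t-2}$ only through $w_{3,t-2}$. Therefore
$$J(\kappa;\Sigma_i+\Sigma_j)\ge\mathrm{Var}(w_2\mid w_3)=W\,\frac{(\eta^i-\eta^j)^2}{\eta^{2i}+\eta^{2j}}\ge W\,\frac{(1-\eta)^2}{1+\eta^2}.$$
By linearity, the left side is at most $r\big(J^*(\Sigma_i)+J^*(\Sigma_j)\big)$. Apply (13), divide by $W$, and let $W\to\infty$ and then $\eta\to0$. This gives $2r\varrho\ge1$. ∎
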